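# Exact conditions in the sensitivity analysis of a class of implicit multifunctions with applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Li expressed the contingent derivative of $S(u)=\{x\in X(u)\mid 0\in f(x,u)+Q(x,u)\}$ through that of a selection of $Q$, under an expansion condition on $f$ or an error bound. We study when their formula holds, after $X$ is restricted to a small ball, for every $Q$ whose selection determines $S$. Let $f$ be continuous, and differentiable at the reference point. Let $X$ be convex-valued and semi-differentiable, or a constraint system satisfying Robinson's condition. It then suffices that the linearized problem attain each boundary value at most once, even if no Hölder error bound holds. If this condition fails in a nonzero direction, then in each degree $q\ge2$ there is a line of polynomial perturbations of $f$ on which at most one member satisfies the formula for all such $Q$. For analytic $f$ and analytic constraints with independent gradients, apart from one degenerate case, validity in all directions is equivalent to a rank condition on certain faces. For arbitrary $X$ and Hadamard directionally differentiable $f$, we also characterize validity for all $Q$ without restriction. The results are applied to parametric vector optimization.

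*2020 Mathematics Subject Classification.* 49J53, 49K40, 90C29, 90C31.

*Key words and phrases.* Implicit multifunction, selection, contingent derivative, error bound, parametric vector optimization.

## 1. Introduction

When the data of an optimization problem change, one wants to know at what rate its solutions move. If the solutions are not unique, this rate is described by the contingent derivative of the solution map. Generalized equations, stationary points and efficient solutions all lead to maps of the form

$$S(u)=\{x\in X(u)\mid 0\in f(x,u)+Q(x,u)\},\tag{1}$$

where $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$, $X:\mathbb R^m\rightrightarrows\mathbb R^n$ and $Q:\mathbb R^n\times\mathbb R^m\rightrightarrows\mathbb R^p$.

Levy [7] estimated the contingent derivative of $S$ from above by linearizing (1). To obtain an equality, Li and Li [8] introduced the selection

$$Y(u)=\bigcup_{x\in X(u)}\big(\{-f(x,u)\}\cap Q(x,u)\big).\tag{2}$$

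For $\hat x\in S(\hat u)$ and $\hat y=f(\hat x,\hat u)$, their main theorem [8, Theorem 3.1] gives

$$DS(\hat u,\hat x)(u)=\{x\in DX(\hat u,\hat x)(u)\mid 0\in f'(\hat x,\hat u)(x,u)+DY(\hat u,-\hat y)(u)\}.\tag{3}$$

It assumes that $f$ is Hadamard directionally differentiable, that $X$ is semi-differentiable, and that

$$\|x_1-x_2\|\le\kappa\|f(x_1,u)-f(x_2,u)\|\quad\text{for }u\text{ near }\hat u,\ x_1,x_2\in X(u).\tag{4}$$

By [8, Proposition 3.4], (4) may be replaced by the error bound

$$d(x,S(u))\le\kappa\,d(-f(x,u),Y(u))\quad\text{for }(u,x)\in\operatorname{gph}X\text{ near }(\hat u,\hat x).\tag{5}$$

Later results use hypotheses of the same two kinds. Luc, Soleimani-damaneh and Zamani [9] recover the derivative of the efficient solution map under an injectivity assumption on $\nabla_xf$; see the account in [2]. Bao and Cao [2] allow a noninjective derivative and obtain second-order formulas, assuming a local form of (5). The calculus rules of Durea and Strugariu [4] and of Benko and Mehlitz [3] use metric subregularity to obtain lower estimates of this type. For split feasibility problems, Uderzo [13] obtains inner estimates from error bounds, and an exact formula under convexity and an interiority condition.

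However, (4) forbids two feasible points with the same value, and (5) involves the unknown maps $S$ and $Y$. In this paper we ask which pairs $(f,X)$ make (3) true for all $Q$, much as Gould and Tolle [5] asked which constraints make the multiplier rule true for all objectives. Except in Theorem 3.2, we consider those $Q$ for which $S$ can be recovered from $Y$. These include every $Q$ independent of $x$, and every $Q$ when (4) holds. The influence of distant feasible points on $Y$ is described by a separate necessary and sufficient condition, so the problem is local.

Our main result, Theorem 3.1, concerns a differentiable $f$ and a map $X$ that is convex-valued and semi-differentiable, or satisfies Robinson's condition. It shows that injectivity of $f'(\hat x,\hat u)(\cdot,u)$ is needed only over the *boundary* of the linearized value set. This condition can hold when (4), (5) and all Hölder versions of (5) fail. For $u\ne0$, no Taylor polynomial of $f$, of any order, can guarantee (3) for all these $Q$ when the condition fails.

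Two further results complement it. Theorem 3.2 keeps the nonsmooth setting of [8] and replaces both (4) and the semi-differentiability of $X$ by strictly weaker conditions that are also necessary. Theorem 3.3 treats analytic data with independent constraint gradients. Apart from one degenerate case, it identifies exactly the pairs for which (3) holds locally in all directions. All our necessity statements concern validity for a whole class of maps $Q$. For an individual $Q$, (3) may hold when our conditions fail, for instance because of (5).

Section 2 contains definitions and four lemmas. Section 3 contains the three theorems, with examples that test their hypotheses. Section 4 treats parametric vector optimization problems.

## 2. Mathematical preliminaries

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $d(z,\emptyset)=+\infty$. We write $t_k\downarrow0$ for a positive null sequence. Relations involving sequences are required only for large $k$.

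**Definition 1** ([12]). The contingent cone $T(A,\hat z)$ consists of the limits of $(z_k-\hat z)/t_k$ with $z_k\in A$ and $t_k\downarrow0$. The contingent derivative $DX(\hat u,\hat x)$ is the map with graph $T(\operatorname{gph}X,(\hat u,\hat x))$. The map $X$ is semi-differentiable at $(\hat u,\hat x)$ if, whenever $x\in DX(\hat u,\hat x)(u)$, $t_k\downarrow0$ and $u_k\to u$, there are $x_k\to x$ with $\hat x+t_kx_k\in X(\hat u+t_ku_k)$.

**Definition 2** ([8]). The map $f$ is Hadamard directionally differentiable at $(\hat x,\hat u)$ if
$$\frac{f(\hat x+t_kx_k,\hat u+t_ku_k)-f(\hat x,\hat u)}{t_k}\to f'(\hat x,\hat u)(x,u)$$
whenever $t_k\downarrow0$ and $(x_k,u_k)\to(x,u)$.

We assume this property of $f$ throughout. After translating the variables and moving a constant from $f$ to $Q$, we take $\hat u=0$, $\hat x=0$ and $\hat y=0$. We omit the reference point and write $T(A)$, $DX(u)$, $f'(x,u)$, and so on. Functions of $(x,u)$ are also regarded as functions of $z=(u,x)$. Put

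$$G=\operatorname{gph}X,\qquad K=T(G),\qquad \Phi(u,x)=(u,-f(x,u)),\qquad L(u,x)=(u,-f'(x,u)),$$

and let $\Gamma(y)=G\cap\Phi^{-1}(y)$.

Since $\operatorname{gph}Y=\Phi(\operatorname{gph}S)$, the inclusion $\subset$ in (3) follows from the definitions. Hence (3) holds at $u$ if and only if

$$w=(u,x)\in K,\quad Lw\in T(\operatorname{gph}Y)\quad\Longrightarrow\quad w\in T(\operatorname{gph}S).\tag{6}$$

We require this whether or not $u\in\operatorname{dom}DS$.

**Definition 3.** The map $Q$ is *admissible* if $0\in S(0)$ and
$$S(u)=\{x\in X(u)\mid -f(x,u)\in Y(u)\}\quad\text{for }u\text{ near }0.$$
The pair $(f,X)$ is *exact in the direction $u$* if (3) holds at $u$ for every admissible $Q$. It is *locally exact in the direction $u$* if, for some $\rho>0$, the pair $(f,X_\rho)$ is exact in that direction, where $X_\rho(\cdot)=X(\cdot)\cap\rho\mathbb B$.

The displayed identity holds if $Q$ does not depend on $x$. It holds for every $Q$ under (4). Passing from $X$ to $X_\rho$ changes neither $DX$ nor $DS$; it only removes from $Y$ the contribution of distant solutions.

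**Lemma 2.1.** *The pair $(f,X)$ is exact in the direction $u$ if and only if every $w=(u,x)\in K$ has the following properties.*

(i) *If $Lw=0$, then $w\in T(\Gamma(0))$.*

(ii) *If $Lw\ne0$, then $d(t_kw,\Gamma(y_k))=o(t_k)$ whenever $t_k\downarrow0$, $y_k\in\Phi(G)$ and $y_k/t_k\to Lw$.*

*Proof.* For admissible $Q$, we have $0\in\operatorname{gph}Y\subset\Phi(G)$, and $\Gamma(y)\subset\operatorname{gph}S$ for all $y\in\operatorname{gph}Y$ near $0$. Thus (i) and (ii) imply (6).

Conversely, let $0\in B\subset\Phi(G)$. The map $Q(x,u)=\{c\mid (u,c)\in B\}$ is admissible, with $\operatorname{gph}Y=B$ and $\operatorname{gph}S=G\cap\Phi^{-1}(B)$. The choice $B=\{0\}$ gives (i).

If (ii) fails, pass to a subsequence with $d(t_kw,\Gamma(y_k))\ge\varepsilon t_k$ for some $\varepsilon>0$, and take $B=\{0,y_1,y_2,\dots\}$. By (6), there are $s_j\downarrow0$ and $z_j\in G$ with $z_j/s_j\to w$ and $\Phi(z_j)\in B$. Since $\Phi(z_j)/s_j\to Lw\ne0$, we have $\Phi(z_j)=y_{k_j}$ with $k_j\to\infty$ and $s_j/t_{k_j}\to1$. Hence $z_j/t_{k_j}\to w$, a contradiction. □

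**Remark 2.1.** The points provided by (ii) tend to $0$. Therefore exactness passes from $X$ to $X_\rho$, and from $X_\rho$ to every smaller radius. Moreover, $(f,X)$ is exact in the direction $u$ if and only if it is locally exact in that direction and satisfies

**(N)** $d(0,\Gamma(y_k))\to0$ whenever $t_k\downarrow0$, $y_k\in\Phi(G)$ and $y_k/t_k\to Lw\ne0$ for some $w=(u,x)\in K$.

Indeed, (ii) implies (N), and (N) gives $y_k\in\Phi(\operatorname{gph}X_\rho)$ for large $k$. Condition (N) holds, for example, if $G$ is closed, $f$ is continuous, $X$ is locally bounded and $\Gamma(0)=\{0\}$.

The next lemma is a standard normalization argument; compare [2, Lemma 3.4].

**Lemma 2.2.** *Suppose that $K\cap L^{-1}(0)=\{0\}$. Then there is $\rho>0$ with the following property. If $K\cap L^{-1}(Lw)=\{w\}$, $t_k\downarrow0$, $z_k\in G\cap\rho\mathbb B$ and $\Phi(z_k)/t_k\to Lw$, then $z_k/t_k\to w$.*

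*Proof.* There are $\rho,c>0$ such that $\|\Phi(z)\|\ge c\|z\|$ on $G\cap\rho\mathbb B$. Otherwise, normalizing a violating sequence that tends to $0$ would give a unit vector in $K\cap L^{-1}(0)$. Thus $z_k/t_k$ is bounded. Its cluster points lie in $K\cap L^{-1}(Lw)$. □

We shall solve equations by Brouwer's theorem, as in Halkin [6].

**Lemma 2.3.** *Let $\Omega:\mathbb R^m\rightrightarrows\mathbb R^n$ be convex-valued and semi-differentiable at $(0,0)$.*

(i) *The set $D\Omega(u)$ is convex, and $D\Omega(u)+D\Omega(0)\subset D\Omega(u)$.*

(ii) *Let $e:\mathbb R^n\times\mathbb R^m\to\mathbb R^r$ be continuous near $0$ and Fréchet differentiable at $0$, with $e(0)=0$. Suppose that $x\in D\Omega(u)$ and $c=e'(x,u)\in\operatorname{int}e'(D\Omega(u),u)$. Then, for all $t_k\downarrow0$, $u_k\to u$ and $c_k\to c$, there are $x_k\to x$ with*
$$t_kx_k\in\Omega(t_ku_k),\qquad e(t_kx_k,t_ku_k)=t_kc_k.$$

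*Proof.* (i) Two elements of $D\Omega(u)$ can be realized along the same sequences $t_k$ and $u_k$, which gives convexity. For $x\in D\Omega(u)$ and $d\in D\Omega(0)$, choose $x_k\to x$ and $d_k\to d$ with
$$k^{-2}x_k\in\Omega(k^{-2}u),\qquad k^{-1}d_k\in\Omega(k^{-1}(u/k)).$$
Taking the weights $1-1/k$ and $1/k$ gives $k^{-2}((1-1/k)x_k+d_k)\in\Omega(k^{-2}u)$. Hence $x+d\in D\Omega(u)$.

(ii) Fix $\varepsilon>0$. Choose a simplex $\Delta$ with $c$ in its interior and with vertices $e'(x^i,u)$, where $x^0,\dots,x^r\in D\Omega(u)$. By shrinking the $x^i$ towards $x$, we may assume that $\|x^i-x\|<\varepsilon$.

Take $x^i_k\to x^i$ with $t_kx^i_k\in\Omega(t_ku_k)$. Let $\sigma_k$ be the affine map on $\Delta$ that sends the $i$th vertex to $x^i_k$. Then $t_k\sigma_k(\Delta)\subset\Omega(t_ku_k)$, and the continuous maps
$$\xi\mapsto\xi+c_k-t_k^{-1}e(t_k\sigma_k(\xi),t_ku_k)$$
converge uniformly on $\Delta$ to the constant $c$. For large $k$ they map $\Delta$ into itself and so have fixed points $\xi_k$. The points $\sigma_k(\xi_k)$ solve the required system and lie within $\varepsilon$ of $x$. Since $\varepsilon$ is arbitrary, the assertion follows. □

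The main theorem uses the following class of feasible maps.

**(H)** $X(u)=\{x\in\Omega(u)\mid g(x,u)\in\Theta\}$. Here $\Omega$ is convex-valued and semi-differentiable at $(0,0)$, and $\Theta\subset\mathbb R^l$ is convex. The map $g$ is continuous near $0$ and Fréchet differentiable at $0$, with $g(0)=0\in\Theta$, and
$$\nabla_xg(0)\,D\Omega(0)-T(\Theta)=\mathbb R^l.\tag{7}$$

For $l=0$, this covers every convex-valued semi-differentiable map. For constant $\Omega$, it covers constraint systems satisfying Robinson's condition [11], whose values need not be convex. Part (i) below is well known for smooth systems of that kind.

**Lemma 2.4.** *Suppose that* (H) *holds.*

(i) *The map $X$ is semi-differentiable, and $DX(u)=\{x\in D\Omega(u)\mid g'(x,u)\in T(\Theta)\}$. In particular, $DX(u)$ is convex and $DX(u)+DX(0)\subset DX(u)$.*

(ii) *If $f$ is continuous near $0$ and Fréchet differentiable at $0$, then Lemma 2.3(ii) remains true with $(X,f)$ in place of $(\Omega,e)$.*

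*Proof.* The map $u\mapsto\Omega(u)\times\Theta$ is convex-valued and semi-differentiable, with derivative $D\Omega(u)\times T(\Theta)$.

(i) The inclusion $\subset$ is clear. Let $x$ belong to the right side, and put $s_0=g'(x,u)$. The derivative of $e(x,s,u)=g(x,u)-s$ maps
$$(x+D\Omega(0))\times(s_0+T(\Theta))\subset D\Omega(u)\times T(\Theta)$$
onto $\mathbb R^l$, by (7). Lemma 2.3(ii) with $c_k=0$ gives the reverse inclusion and semi-differentiability. The last assertions follow from Lemma 2.3(i).

(ii) Let $x\in DX(u)$ and $c=f'(x,u)\in\operatorname{int}f'(DX(u),u)$. Take $e=(f,g-s)$. The convex set $e'(D\Omega(u)\times T(\Theta),u)$ contains $f'(DX(u),u)\times\{0\}$ and projects onto $\mathbb R^l$. If a functional $(\eta,\mu)$ supports it at $(c,0)$, the first fact gives $\eta=0$, and the second then gives $\mu=0$. Hence $(c,0)$ is an interior point. Apply Lemma 2.3(ii) with the right sides $(c_k,0)$. □

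## 3. Sensitivity analysis of implicit multifunctions

Let $\mathcal F(u)=f'(DX(u),u)$ be the value set of the linearized problem. For a given direction $u$, consider the condition

**(B)** each point of $\mathcal F(u)\setminus\operatorname{int}\mathcal F(u)$ equals $f'(x,u)$ for only one $x\in DX(u)$.

**Theorem 3.1.** *Suppose that* (H) *holds and that $f$ is continuous near $0$ and Fréchet differentiable at $0$. Let $u\in\mathbb R^m$.*

(i) *If* (B) *holds, then $(f,X)$ is locally exact in the direction $u$. It is exact in that direction if and only if* (N) *also holds.*

(ii) *If $u\ne0$ and* (B) *fails, then there are a unit vector $\eta\in\mathbb R^p$ and a linear form $\ell$ on $\mathbb R^{m+n}$ with the following property. For each integer $q\ge2$, the pair $(f+s\ell^q\eta,X)$ is locally exact in the direction $u$ for at most one $s\in\mathbb R$.*

*Consequently, for $u\ne0$ and any fixed $q\ge2$, condition* (B) *holds if and only if $(f+P,X)$ is locally exact in the direction $u$ for every homogeneous polynomial map $P$ of degree $q$.*

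*Proof.* (i) We verify the conditions of Lemma 2.1 for $X_\rho$. Let $w=(u,x)\in K$.

If $f'(x,u)\in\operatorname{int}\mathcal F(u)$, both conditions follow from Lemma 2.4(ii), for every $\rho$. When $Lw=0$, one takes $u_k=0$ and $c_k=0$.

Otherwise, (B) gives $K\cap L^{-1}(Lw)=\{w\}$. If $d\in DX(0)$ and $f'(d,0)=0$, then $x+d\in DX(u)$ has the same image as $x$, so $d=0$. Thus $K\cap L^{-1}(0)=\{0\}$. If $Lw=0$, then $w=0\in T(\Gamma(0))$. If $Lw\ne0$, Lemma 2.2 gives Lemma 2.1(ii) for $X_\rho$, with a small $\rho$ independent of $x$.

The statement about exactness follows from Remark 2.1.

(ii) Choose distinct $a,b\in DX(u)$ with
$$f'(a,u)=f'(b,u)=c\notin\operatorname{int}\mathcal F(u).$$
Since $\mathcal F(u)$ is convex, there is a unit vector $\eta$ with

$$\langle\eta,c'-c\rangle\ge0\quad\text{for all }c'\in\mathcal F(u).\tag{8}$$

Since $u\ne0$, the vectors $(u,a)$ and $(u,b)$ are linearly independent. Choose $\ell$ with $\ell(u,a)=0$ and $\ell(u,b)=1$.

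Suppose that $f_i=f+s_i\ell^q\eta$ gives a locally exact pair for $i=1,2$, where $\sigma=s_2-s_1>0$. Both maps have derivative $f'$. By Remark 2.1, one radius $\rho$ serves for both. Choose closed balls $U_a$ and $U_b$ centered at $a$ and $b$ such that

$$\tfrac12\le\ell(u,x')^q-\ell(u,x)^q\le2\qquad(x\in U_a,\ x'\in U_b).\tag{9}$$

For $t>0$, put $X^t=t^{-1}X_\rho(tu)$ and $f_i^t(x)=t^{-1}f_i(tx,tu)$. Then
$$f_2^t(x)=f_1^t(x)+\sigma t^{q-1}\ell(u,x)^q\eta.$$

There is $\delta>0$ such that, for $0<t<\delta$ and $i=1,2$,

$$f_i^t(X^t)\cap(c+\delta\mathbb B)\subset f_i^t(X^t\cap U_a)\cap f_i^t(X^t\cap U_b).\tag{10}$$

Otherwise, a sequence of counterexamples with $\delta\to0$ would contradict Lemma 2.1(ii) at $(u,a)$ or $(u,b)$.

We now use $f_2$ and $f_1$ alternately to move a value in the direction $-\eta$. Let $x\in X^t\cap U_a$ satisfy $\|f_1^t(x)-c\|\le\delta/2$. For small $t$, uniformly in $x$, the value $f_2^t(x)$ lies in $c+\delta\mathbb B$. By (10), it equals $f_2^t(x')$ for some $x'\in X^t\cap U_b$. By (9),

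$$f_1^t(x')=f_1^t(x)-\tau\eta,\qquad \tfrac12\sigma t^{q-1}\le\tau\le2\sigma t^{q-1}.\tag{11}$$

For small $t$, this value also lies in $c+\delta\mathbb B$. By (10), $f_1^t$ takes it at a point of $X^t\cap U_a$, from which the step can be repeated.

By semi-differentiability, there are $x_t\in X^t$ with $x_t\to a$, and hence $f_1^t(x_t)\to c$. For small $t$, start from $x_t$ and repeat the step until the sum of the numbers $\tau$ first reaches or exceeds $\delta/4$. Before then, all values stay within $\delta/2$ of $c$, so each step is permitted. By (11), the process stops after finitely many steps, and the sum exceeds $\delta/4$ by at most $2\sigma t^{q-1}$.

We obtain $\bar x_t\in X^t\cap U_a$ with
$$f_1^t(\bar x_t)\to c-\tfrac{\delta}{4}\eta\qquad(t\downarrow0).$$
A cluster point $\bar x$ belongs to $DX(u)$ and satisfies $f'(\bar x,u)=c-\frac\delta4\eta$. This contradicts (8).

The last assertion follows from (i) and (ii), since adding $P$ does not change $f'$. □

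The first example shows that Theorem 3.1 applies beyond the reach of error bounds. The second shows that $u\ne0$ is needed in (ii).

**Example 3.1.** Let $m=1$, $n=3$ and $p=2$. The function $\gamma(s)=e^{-1/s^2}$, with $\gamma(0)=0$, is convex on $[-\frac12,\frac12]$. Define
$$\Theta=\{t(r,s,1)\mid t\ge0,\ |s|\le\tfrac12,\ |r|\le1-\gamma(s)\},$$
$$X(u)=\Theta+(0,0,u),\qquad f(x,u)=(x_1,x_3).$$

Then (H) holds, $DX(u)=X(u)$, and $\mathcal F(u)=\{c\mid c_2\ge|c_1|+u\}$. A boundary value forces $x_2=0$, so (B) holds. Condition (N) holds because $|x_2|\le|x_3-u|$ on $G$. Hence $(f,X)$ is exact in every direction.

Condition (4) fails, since $f$ does not depend on $x_2$. Now take $Q(x,u)=-E(u)$, where
$$E(u)=\{c\mid c_1\le0,\ c_2=u-c_1\}$$
is the set of efficient values for the cone $\mathbb R^2_+$. Then $x_2=0$ on $\operatorname{gph}S$. For $x=t(-1+\gamma(s),s,1)\in X(0)$, we have
$$d(x,S(0))\ge t|s|,\qquad d(-f(x,0),Y(0))\le t\gamma(s).$$
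Fix an arbitrarily small $t>0$ and let $s\to0$. It follows that (5) fails, even if the distance on its right side is raised to any positive power. The same points show that the system $z\in G$, $\Phi(z)\in\operatorname{gph}Y$ is not metrically subregular at $0$.

**Example 3.2.** Let $X\equiv\{x\in\mathbb R^2\mid x_2\ge0\}$ and $f=x_2-x_1^2+P$, where $P$ is homogeneous of degree at least $3$. Condition (B) fails at $u=0$. Nevertheless, $(f,X)$ is exact in that direction. Points with $x_2>0$ are covered by Lemma 2.4(ii). Points with $x_2=0$ satisfy Lemma 2.1(i), because $\Gamma(0)$ contains a curve $x_2=x_1^2+O(|x_1|^3)$.

Next, we allow an arbitrary $X$, a merely Hadamard directionally differentiable $f$, and all maps $Q$.

**Theorem 3.2.** *Formula* (3) *holds for every $u$ and every $Q$ with $0\in S(0)$ if and only if both of the following conditions hold.*

(a) *For every $u$, the map $f'(\cdot,u)$ is injective on $DX(u)$.*

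(b) *If $z_k\in G$, $t_k\downarrow0$ and $\Phi(z_k)/t_k\to v\in L(K)\setminus\{0\}$, then $z_k\to0$.*

*Proof.* Condition (a) says that $L$ is injective on $K$. Assume (a) and (b), and let $w\in K$ satisfy $Lw\in T(\operatorname{gph}Y)$. If $Lw=0$, then $w=0\in T(\operatorname{gph}S)$. Otherwise, choose $z_k\in\operatorname{gph}S$ with $\Phi(z_k)/t_k\to Lw$. By (b) and Lemma 2.2, $z_k/t_k\to w$. This proves (6).

Conversely, every set $A$ with $0\in A\subset G$ is the graph of some $S$: take $Q(x,u)=\{-f(x,u)\}$ on $A$, and $Q(x,u)=\emptyset$ elsewhere. The choice $A=\{0\}$ gives $K\cap L^{-1}(0)=\{0\}$.

Let $w_1,w_2\in K$ have the same image $v\ne0$. Take $z_k\in G$ with $z_k/t_k\to w_1$, and put $A=\{0,z_1,z_2,\dots\}$. Then $T(A)\subset\mathbb R_+w_1$ and $v\in T(\Phi(A))$. By (6), $w_2=\lambda w_1$ for some $\lambda\ge0$. Applying $L$ gives $\lambda=1$, which proves (a).

If (b) fails, take a violating sequence bounded away from $0$ and form $A$ in the same way. Then $T(A)=\{0\}$, while $v\in T(\Phi(A))$ is the image of a nonzero element of $K$. This contradicts (6). □

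**Remark 3.1.** Theorem 3.2 contains [8, Theorem 3.1]. Suppose that (4) holds and $X$ is semi-differentiable. Let $w=(u,x)\in K$ and $z_k=(t_ku_k,\xi_k)\in G$ satisfy $\Phi(z_k)/t_k\to Lw$. Choose $x_k\to x$ with $t_kx_k\in X(t_ku_k)$. By (4), $\|\xi_k-t_kx_k\|=o(t_k)$, so $z_k/t_k\to w$. This yields both (a) and (b).

The improvement is strict. Let $f\equiv0$, and let $X(u)=[u,u+u^2]$ for $u\ge0$ and $X(u)=\emptyset$ for $u<0$. Then (a) and (b) hold, but both (4) and semi-differentiability fail.

Theorem 3.1(ii) leaves room for exceptional maps $f$ that give exact pairs although (B) fails. We now determine them for analytic systems

$$X(u)=\{x\mid h(x,u)=0,\ g_i(x,u)\le0,\ i=1,\dots,l\},\qquad h(0)=0,\quad g(0)=0.\tag{12}$$

Inactive constraints are omitted because the question is local. For $J\subset\{1,\dots,l\}$, put
$$G_J=\{z\in G\mid g_J(z)=0\},\qquad r_J(z)=\operatorname{rank}\nabla_x(f,h,g_J)(z).$$

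Call $J$ a *circuit* if it is minimal among the sets for which some nonzero $\lambda\in\mathbb R^J_+$ places $\sum_{i\in J}\lambda_i\nabla_xg_i(0)$ in the row space of $\nabla_x(f,h)(0)$. By minimality, $\lambda_i>0$ for all $i\in J$. Every other $\lambda'\in\mathbb R^J$ with this row space property is proportional to $\lambda$, since otherwise a suitable $\lambda-s\lambda'$ would be nonnegative, nonzero and of smaller support. Thus each circuit satisfies

$$r_J(0)=r_\emptyset(0)+|J|-1.\tag{13}$$

Consider the condition

**(R)** $r_J$ is constant on $G_J$ near $0$, for $J=\emptyset$ and for every circuit $J$.

By (13), this is the relaxed constant positive linear dependence condition [1, 10] for the system $f=y$, $h=0$, $g\le0$, except that each rank is tested only on the face $G_J$. The proof of (i) below adapts the bounded multiplier argument of those papers. The new point is the converse (ii).

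**Theorem 3.3.** *Let $X$ be given by* (12), *with $f,g,h$ of class $C^1$ near $0$. Suppose that the gradients of the components of $(h,g)$ with respect to $(u,x)$ are linearly independent at $0$.*

(i) *If* (R) *holds, then $(f,X)$ is locally exact in every direction.*

(ii) *Suppose also that $f,g,h$ are real analytic near $0$ and that $\operatorname{dom}DX$ is not contained in a half-line $\mathbb R_+u_0$. If $(f,X)$ is locally exact in every direction, then* (R) *holds.*

*Proof.* (i) Put $e=(\Phi,h)$, and note that $\operatorname{rank}\nabla(e,g_J)=m+r_J$. We claim that, for some $\kappa>0$ and all $\zeta\in G$ near $0$, every vector

$$\xi=\nabla e(\zeta)^{\mathsf T}\mu+\sum_{i:\,g_i(\zeta)=0}\lambda_i\nabla g_i(\zeta),\qquad\lambda\ge0,\tag{14}$$

has such a representation with $\|\mu\|+\sum\lambda_i\le\kappa\|\xi\|$.

Fix components of $e$ whose gradients form a basis of the row space of $\nabla e(0)$. By (R), they also give a basis at all $\zeta\in G$ near $0$. By Carathéodory's reduction, we may use only these components in (14), and arrange that their gradients and the $\nabla g_i(\zeta)$ with $\lambda_i>0$ are linearly independent.

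If the claim fails, there are such representations at points $\zeta_k\to0$, with a common support $I$ of $\lambda$, whose coefficients have norm greater than $k\|\xi_k\|$. Normalizing and passing to the limit gives a nontrivial linear relation at $0$ with $\lambda\ge0$ and $\lambda\ne0$. Its $x$-part shows that $I$ contains a circuit $J$. But $\zeta_k\in G_J$, and independence gives $r_J(\zeta_k)=r_\emptyset(0)+|J|$. This contradicts (13) and (R), and proves the claim.

Choose $\rho$ so that the claim and the independence of the constraint gradients hold on $4\rho\mathbb B$. Require also that $\nabla e$ and each $\nabla g_i$ vary by at most $1/(2\kappa)$ there. For $z,z'\in G\cap\rho\mathbb B$ and $R>0$, let $\zeta$ minimize
$$\|\zeta-z\|^2+R\|\Phi(\zeta)-\Phi(z')\|^2$$
over $G\cap4\rho\mathbb B$. Comparison with $z'$ gives $\|\zeta\|\le3\rho$. By the multiplier rule, $z-\zeta$ has the form (14).

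Multiply its bounded representation by $z-\zeta$. Since $h(z)=h(\zeta)=0$ and $g_i(z)\le g_i(\zeta)$ for the active indices, we get
$$\|z-\zeta\|^2\le\kappa\|z-\zeta\|\Big(\|\Phi(z)-\Phi(\zeta)\|+\frac{\|z-\zeta\|}{2\kappa}\Big).$$
As $R\to\infty$, we have $\Phi(\zeta)\to\Phi(z')$. Passing to a cluster point yields

$$d(z,\Gamma(\Phi(z')))\le2\kappa\|\Phi(z)-\Phi(z')\|.\tag{15}$$

For $w\in K$ and any $t_k\downarrow0$, independence of the constraint gradients provides $z_k=t_kw+o(t_k)\in G$. Applying (15) with $z=z_k$ verifies Lemma 2.1 for $X_{\rho/2}$. When $Lw=0$, take $z'=0$.

(ii) Suppose that (R) fails for $J$, which is empty or a circuit. Primes denote derivatives at $0$. Put
$$H=\ker h',\qquad V=H\cap\ker g_J',\qquad W=L(V),\qquad N=V\cap\ker L.$$

There is $\eta\in\mathbb R^{m+p}$ such that

$$\langle\eta,Lw\rangle=-\sum_{i\in J}\lambda_ig_i'(w)\qquad(w\in H),\tag{16}$$

with all $\lambda_i>0$. For $J=\emptyset$, take $\eta=0$. For a circuit, choose $\alpha,\beta$ so that $\sum\lambda_ig_i'-\langle\alpha,f'\rangle-\langle\beta,h'\rangle$ is a form $\langle\nu,u\rangle$ in $u$ alone, and take $\eta=(-\nu,\alpha)$.

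We first show that $W\ne\{0\}$. If $J=\emptyset$ and $W=\{0\}$, then $L(K)=\{0\}$. If $J$ is a circuit, (13) gives
$$\dim L(H)-\dim W=|J|+r_\emptyset(0)-r_J(0)=1.$$
Thus $W=\{0\}$ would make $L(H)$ a line. By (16), $\langle\eta,\cdot\rangle$ is nonzero on this line and nonnegative on $L(K)$. In either case $L(K)$, and hence its projection $\operatorname{dom}DX$, would lie in a half-line.

Let $\pi$ be the orthogonal projection onto $W$. The map $(h,g_J,\pi\Phi)$, with last component in $W$, is a submersion at $0$. Hence there is an analytic local diffeomorphism $\varphi$, with $\varphi(0)=0$ and identity derivative at $0$, such that
$$(h,g_J,\pi\Phi)\circ\varphi=(h',g_J',\pi L).$$
Put $\psi=(\mathrm{Id}-\pi)\Phi\circ\varphi$. Near $0$, we have $G_J\subset\varphi(V)$, and
$$n-r_J(\varphi(w))=\dim\{d\in N\mid\nabla\psi(w)d=0\}\qquad(w\in V).$$

Since $r_J$ is not constant on $G_J$ near $0$, analyticity implies that some homogeneous Taylor term of $\psi|_V$ is not invariant under translations by $N$. Let $\psi_q$ be the first such term.

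The set $V^\circ=\{w\in V\mid g_i'(w)<0\text{ for }i\notin J\}$ is nonempty and open in $V$, by independence. The polynomial $\psi_q(w+d)-\psi_q(w)$ is not identically zero on $V\times N$. We can therefore choose $a,b\in V^\circ$ with
$$La=Lb\ne0,\qquad\psi_q(a)\ne\psi_q(b).$$
Interchanging them if necessary, assume that

$$\langle\eta,\psi_q(a)-\psi_q(b)\rangle\le0.\tag{17}$$

For small $t>0$, both $\varphi(ta)$ and $\varphi(tb)$ belong to $G$. In particular, $b\in K$. Fix $t_k\downarrow0$ and apply Lemma 2.1(ii) to $b$ and $y_k=\Phi(\varphi(t_ka))$. We obtain $w_k\in H$ with
$$w_k/t_k\to b,\qquad g_J'(w_k)\le0,\qquad \pi Lw_k=t_kLa,\qquad\psi(w_k)=\psi(t_ka).$$

Since $\pi L(V)=W$, there is a complement $V'$ of $V$ in $H$ on which $\pi L$ vanishes. Write $w_k=v_k+d_k$, with $v_k\in V$ and $d_k\in V'$. Then $v_k/t_k\to b$ and $v_k-t_ka\in N$. The Taylor terms of degree below $q$ thus agree at $v_k$ and $t_ka$. Expanding both sides of $\psi(t_ka)-\psi(v_k)=\psi(w_k)-\psi(v_k)$ gives

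$$t_k^q\big(\psi_q(a)-\psi_q(b)\big)+o(t_k^q)=Ld_k+o(\|d_k\|).\tag{18}$$

The map $g_J'$ is injective on $V'$, and $g_J'(d_k)\le0$. By (16), $\langle\eta,Ld_k\rangle\ge c\|d_k\|$ for some $c>0$; if $J=\emptyset$, then $d_k=0$. Taking the inner product of (18) with $\eta$ and using (17), we find that $d_k=o(t_k^q)$. Then (18) forces $\psi_q(a)=\psi_q(b)$, a contradiction. □

**Remark 3.2.** The half-line assumption is automatic when $\operatorname{dom}DX=\mathbb R^m$. Testing ranks only on faces is a real weakening. For $X\equiv\{x\in\mathbb R^2\mid x_2\ge0\}$ and $f=x_2(1+x_1)$, condition (R) holds. However, (B) fails, and the rank $r_{\{1\}}$ is not constant on any full neighborhood of $0$.

The next examples show that none of the three assumptions of Theorem 3.3(ii) can be dropped. In each, $m=1$, condition (R) fails, and Lemma 2.1 gives exactness in every direction.

**Example 3.3.** (a) *Analyticity cannot be replaced by $C^\infty$ smoothness.* Let $X\equiv\mathbb R$ and $f(x,u)=e^{-1/u^2}\sin(x/u^2)$, with $f(x,0)=0$. The rank $r_\emptyset$ is not constant near $0$. Every nonempty level set of $f(\cdot,u)$ is $2\pi u^2$-periodic for $u\ne0$, and equals $\mathbb R$ for $u=0$. The distances in Lemma 2.1(ii) are therefore $o(t_k)$.

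(b) *Independence cannot be replaced by the Mangasarian–Fromovitz condition.* Let
$$X\equiv\{x\in\mathbb R^3\mid x_3\ge0,\ x_3\ge x_1^4-x_2^2\},\qquad f=x_3.$$
Condition (R) fails for the circuit $\{2\}$ along $x=(s,0,s^4)$. For each $c\ge0$, the feasible points with value $c$ include all points with $x_3=c$ and $|x_2|\ge x_1^2$. This gives the required $o(t_k)$ estimates.

(c) *The half-line assumption is needed.* Let $X(u)=\{x\in\mathbb R\mid u+x^2\ge0\}$ and $f\equiv0$. Condition (R) fails for the circuit $\{1\}$. Here $\operatorname{dom}DX=\mathbb R_+$, and $X(u)=\mathbb R$ for all $u\ge0$.

## 4. Applications to parametric vector optimization problems

Let $C\subset\mathbb R^p$ be a pointed closed convex cone with nonempty interior. Consider the problem
$$\min\nolimits_C f(x,u)\quad\text{subject to }x\in X(u).$$
Let $E(u)$ and $W(u)$ be the sets of minimal and weakly minimal points of $f(X(u),u)$. The corresponding solution maps are
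$$S_E(u)=\{x\in X(u)\mid f(x,u)\in E(u)\},\qquad S_W(u)=\{x\in X(u)\mid f(x,u)\in W(u)\}.$$
They have the form (1), with $Q=Y=-E$ and $Q=Y=-W$, respectively. For these maps, only the weakly minimal part of the boundary in (B) matters.

**Theorem 4.1.** *Let $0\in S_E(0)$, and suppose that* (N) *holds in the direction $u$. Assume one of the following.*

(a) *The hypotheses of Theorem 3.1 hold, and each weakly minimal point of $\mathcal F(u)$ equals $f'(x,u)$ for only one $x\in DX(u)$.*

(b) *The hypotheses of Theorem 3.3(i), including* (R), *hold.*

*Then*
$$DS_E(u)=\{x\in DX(u)\mid f'(x,u)\in DE(u)\},$$
$$DS_W(u)=\{x\in DX(u)\mid f'(x,u)\in DW(u)\}.$$

*Proof.* Under (b), apply Theorem 3.3(i) and Remark 2.1.

Assume (a). Let $x\in DX(u)$ and $c=f'(x,u)\in DW(u)$. Choose $t_k\downarrow0$ and $(u_k,c_k)\to(u,c)$ with $t_kc_k\in W(t_ku_k)$. If $c-f'(x',u)\in\operatorname{int}C$ for some $x'\in DX(u)$, semi-differentiability gives feasible values that strictly dominate $t_kc_k$. This is impossible, so $c$ is weakly minimal in $\mathcal F(u)$.

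Thus $w=(u,x)$ is the only point of $K$ with image $Lw$. As in the proof of Theorem 3.1(i), it follows that $K\cap L^{-1}(0)=\{0\}$. If $Lw=0$, then $w=0$ and $x\in DS_W(u)$. Otherwise, (N) provides $z_k\in\Gamma(t_ku_k,-t_kc_k)$ with $z_k\to0$. These points lie in $\operatorname{gph}S_W$, and Lemma 2.2 gives $z_k/t_k\to w$. Hence $x\in DS_W(u)$.

If $c\in DE(u)$, choose $t_kc_k\in E(t_ku_k)\subset W(t_ku_k)$. The same argument then gives $x\in DS_E(u)$. The opposite inclusions always hold. □

**Remark 4.1.** These formulas were obtained in [8, Proposition 4.1] under the error bound (5). Theorem 4.1(a) replaces that bound by (N) and a condition on the linearized problem. It applies to Example 3.1 with $C=\mathbb R^2_+$. In that example $\nabla_xf$ is not injective on $DX(u)$, and the error bounds assumed in [8] and [2] both fail.
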